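# The expressive power of higher-order equivariant layers on homogeneous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyholm, Carlsson, Weiler and Persson write non-linear equivariant layers on a homogeneous space $G/H$ as a single integral over $G$. They suggest that reading the features at powers of the integration variable should make attention more expressive. We decide when it does, comparing networks of arbitrary depth uniformly over all bounded inputs. If $\mathfrak h+[\mathfrak g,\mathfrak g]\ne\mathfrak g$, each additional power gives operators that no network with fewer powers per layer can approximate. Otherwise all such networks are limits of one steerable convolution placed between two pointwise maps. For compact $G$ acting effectively, we prove that a single integral of this kind can replace every network of multi-point word layers, with any number of integrals, if and only if $G$ is a torus. Finally, for no compact $G$ can depth replace the number of interacting points.

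## 1 Introduction

An *equivariant neural network* is built from layers that commute with a symmetry group $G$. For linear layers on a homogeneous space $G/H$ the available choices are known: they are convolutions with steerable kernels (Cohen et al., 2019).

Nyholm et al. (2025) extend this description to non-linear layers such as attention. Their operators have the form
$$[\Phi f](g)=\int_G\hat\omega(g^{-1}f,u)\,du.$$
They show that every equivariant operator can be written in this way, by placing the operator itself inside $\hat\omega$ next to a Dirac delta. This leaves open what the formula can express when $\hat\omega$ is an ordinary function of finitely many feature vectors, as it is in practice. In their Section 5.5 they make a concrete proposal: let $\hat\omega$ also depend on terms such as $f(gu^2)$. They expect a strict gain in expressivity.

We show that the gain depends on the space, and we determine exactly where it occurs. We also determine, for compact groups, when one such integral is as good as many.

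### 1.1 Motivation from machine learning

Convolution, implicit steerable kernels and attention are all assembled from two-point messages $m(u,f(g),f(gu))$. The proposal above leads to *power layers*
$$[\Phi f](g)=\int_G m\big(u,f(g),f(gu^{n_1}),\dots,f(gu^{n_k})\big)\,du .\tag{1}$$
These couple $k+1$ points at the price of one integral. A general multi-point layer uses several integrals. An example on the circle is
$$\iint f(x+u_1)\,f(x+u_2)\,\overline{f(x+u_1+u_2)}\,du_1du_2 .\tag{2}$$
Two questions follow.

> *Can a deep network of two-point layers reproduce a power layer?*
>
> *Can power layers reproduce layers with several integrals?*

The usual universality theorems do not separate these architectures. They concern compact sets of inputs, on which suitable convolutional networks are already universal (Yarotsky, 2022; Kumagai and Sannai, 2020; see Pacini et al., 2025, for finite groups). A compact set of signals has, up to a small error, a highest frequency, and the approximating network depends on it. We instead ask for approximation over *all* inputs of bounded amplitude. The same weights must then work at every resolution.

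Earlier separations are of a different kind. Dhor et al. (2026) compare single layers by exact representability. Sanford et al. (2023) separate third-order attention from one ordinary attention layer by size. Our lower bounds allow any depth, width and hidden feature types, but keep the network fixed as the resolution grows.

### 1.2 Motivation from mathematics

An integrable kernel erases a rapidly oscillating signal $e^{i\lambda\phi}$. A multi-point layer can retain it if the values of $\phi$ at the sampled points satisfy an additive relation. Polynomials satisfy such relations along arithmetic progressions, which is the starting point of higher-order Fourier analysis (Gowers, 2001). On tori we use the regularity and equidistribution method of Green and Tao (2010, 2012) and Green, Tao and Ziegler (2012). The statistics of random progressions that arise are related to the strongly stationary systems studied by Frantzikinakis (2004).

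On non-abelian groups, progressions tend to behave like independent points. For three-term progressions in finite quasirandom groups, see Tao (2013), Peluse (2018) and Bhangale et al. (2022). The continuous counterpart of this independence is weak continuity of products. Joly, Métivier and Rauch (1995) proved it for three factors in the plane, and Christ (2022) for four under auxiliary hypotheses. The version we need is proved in the appendix, using the semiclassical measures of Gérard (1991).

### 1.3 Summary of results

Throughout, $G$ is a connected unimodular Lie group and $H$ is a compact subgroup. Their Lie algebras are $\mathfrak g$ and $\mathfrak h$, and $X=G/H$ has positive dimension. We compare the closures of three families, defined in Section 2:

- $\mathcal C$: one steerable convolution between two pointwise maps;
- $\mathcal P_k$: networks of power layers with at most $k+1$ points each;
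- $\mathcal W_k$: networks of word layers with at most $k+1$ points each and any number of integrals.

The index $\infty$ means that the number of points is unrestricted. The main results are the following.

- **One integral is enough exactly on tori.** Let $G$ be compact and act effectively. Then $\mathcal P_\infty=\mathcal W_\infty$ if and only if $G$ is a torus. In that case $\mathcal P_k=\mathcal W_k$ for every $k$, and every network is a limit of *single* layers of the form (1). See Theorems 3.2 and 4.4.

- **Powers give an infinite hierarchy or nothing.** If $\mathfrak h+[\mathfrak g,\mathfrak g]\neq\mathfrak g$, then
$$\mathcal C=\mathcal P_1\subsetneq\mathcal P_2\subsetneq\mathcal P_3\subsetneq\cdots .$$
Otherwise $\mathcal C=\mathcal P_\infty$. See Theorems 4.3 and 5.6.

- **Depth does not replace interaction order.** For every compact $G$ acting effectively and every $k$, we have $\mathcal W_k\ne\mathcal W_\infty$. See Corollary 4.5.

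### 1.4 Outline

Section 2 defines the layers and states the results we quote. Section 3 treats tori, Section 4 proves the separations, and Section 5 proves the reduction to convolutions. Section 6 applies the results to familiar architectures and spaces, and Section 7 lists open problems. The appendix contains the weak continuity argument.

## 2 Mathematical preliminaries

### 2.1 Feature maps and word layers

A *type* is a finite-dimensional orthogonal representation $(\rho,V_\rho)$ of $H$. The space $\mathcal I_\rho$ of feature maps consists of the bounded Borel functions $f:G\to V_\rho$ satisfying the Mackey condition $f(gh)=\rho(h)^{-1}f(g)$. The group acts by left translation. Haar measures on compact groups have mass one.

**Definition 2.1 (Word layer).** Let $w_0=1,w_1,\dots,w_k$ be distinct elements of the free group on $r$ generators. Let $m:G^r\times V_\rho^{k+1}\to V_\sigma$ be continuous, vanish for $u\in G^r$ outside a compact set, and satisfy
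$$m\big(huh^{-1},\rho(h)v_0,\dots,\rho(h)v_k\big)=\sigma(h)\,m(u,v_0,\dots,v_k),\qquad h\in H.\tag{3}$$
The *word layer* of *order* $k$ with message $m$ is
$$[\Phi f](g)=\int_{G^r}m\big(u,f(gw_0(u)),\dots,f(gw_k(u))\big)\,du .\tag{4}$$
It is a *power layer* if $r=1$, so that $w_j(u)=u^{n_j}$ with distinct integers $n_j$ and $n_0=0$. Layers of order zero are the continuous equivariant pointwise maps.

**Remark 2.2.** Since $hw_j(u)=w_j(huh^{-1})h$, condition (3) implies $\Phi f\in\mathcal I_\sigma$. Conversely, if (4) maps $\mathcal I_\rho$ to $\mathcal I_\sigma$, then averaging $m$ over $H$ enforces (3) without changing $\Phi$. Thus (3) solves the Mackey constraint for these layers.

### 2.2 Networks and uniform approximation

**Definition 2.3 (Networks, blocks).** A *network* is obtained from finitely many layers by composition and concatenation of channels. A *convolution block* is a network
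$$[Nf](g)=\psi\Big(f(g),\int_G\kappa(u)\,P(f(gu))\,du\Big),$$
where $P$ and $\psi$ are continuous and $H$-equivariant, and $\kappa$ is a continuous, compactly supported steerable kernel.

We consider equivariant operators that map uniformly bounded sets of inputs to uniformly bounded sets. Fix a compact set $K=KH\subset G$ with non-empty interior, and put
$$\|\Phi\|_R=\sup_{\|f\|_\infty\le R}\ \int_K|\Phi f|\,dg .$$
By equivariance, the integral over any other compact set is bounded by a constant times $\|\Phi\|_R$.

**Definition 2.4 (Closures).** An operator $\Phi$ lies in the closure of a family if, for all $R,\epsilon>0$, some member $N$ satisfies $\|\Phi-N\|_R<\epsilon$. We write $\mathcal C$ for the closure of the convolution blocks. We write $\mathcal P_k$ and $\mathcal W_k$ for the closures of the networks of power layers and word layers, respectively, of order at most $k$.

### 2.3 Nilsequences

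This material is used only in Section 3. A *nilsequence* on $\mathbb Z^t$ is a function $F(\mathsf a(z)\Gamma)$. Here $\mathsf U/\Gamma$ is a filtered nilmanifold with $\mathsf U$ connected and simply connected, $\mathsf a:\mathbb Z^t\to\mathsf U$ is a polynomial sequence, and $F$ is Lipschitz. A family has *bounded complexity* if it uses finitely many nilmanifolds and bounded Lipschitz norms. Products and integer affine substitutions preserve this property.

A *horizontal character* is a continuous homomorphism $\chi:\mathsf U\to\mathbb R$ with $\chi(\Gamma)\subset\mathbb Z$. Then $\chi\circ\mathsf a=\sum_I\alpha_Iz^I$ is a real polynomial. A finite sequence is *$\delta$-equidistributed* if the mean of every Lipschitz $F$ along it is within $\delta\|F\|_{\rm Lip}$ of $\int F$. We write $[n]=\{0,\dots,n-1\}$, and $U^s$ for the Gowers norms.

**Theorem 2.5 (Regularity; Green and Tao, 2010, §2; Green, Tao and Ziegler, 2012).** *Let $s\geq1$ and $\eta>0$. For large primes $p$, every $f:\mathbb Z/p\to[0,1]$ can be written $f=\psi+f'+f''$ with*
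$$|f'|,|f''|\le1,\qquad\|f'\|_{L^2}\le\eta,\qquad\|f''\|_{U^{s+1}(\mathbb Z/p)}\le\eta .$$
*Here $\psi$ takes values in $[0,1]$ and agrees on $[p]$ with a nilsequence of complexity bounded in terms of $s$ and $\eta$.*

The cited statement uses the norm of the interval $[p]$. To pass to $\mathbb Z/p$, cut $[p]$ into three nearly equal intervals. Restriction to an interval preserves smallness, and on intervals shorter than $p/2$ the two norms are comparable.

**Theorem 2.6 (Equidistribution; Green and Tao, 2012, Theorem 8.6 and erratum).** *Given $\mathsf U/\Gamma$, $t$ and $\delta>0$, there are finitely many non-zero horizontal characters and a constant $C$ with the following property. If $n$ is large and $\mathsf a(z)\Gamma$ is not $\delta$-equidistributed on $[n]^t$, then for one of these characters $\operatorname{dist}(\alpha_I,\mathbb Z)\le Cn^{-|I|}$ for all $I\ne0$.*

The last result is stated for ultralimits. *Standard* means independent of the limiting index, and implied constants are standard.

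**Theorem 2.7 (Factorisation; Green and Tao, 2012, §10; Green, Tao and Ziegler, 2012, Appendix D).** *Let $p$ be an unbounded limit integer and $\mathsf a$ a limit polynomial sequence for a standard nilmanifold. Then $\mathsf a=\varepsilon\,\mathsf a'\gamma$ on $[p]^t$, where:*

- *$\varepsilon$ is bounded and $O(1/p)$-Lipschitz;*
- *$\gamma(z)\Gamma$ has a standard period $Q$ in each variable, and its values are standard rational points;*
- *$\mathsf a'$ is a limit polynomial sequence in a connected rational subgroup $\mathsf U'$, and is equidistributed in $\mathsf U'/(\mathsf U'\cap\Gamma)$ on every subcube of side comparable to $p$.*

## 3 Single-integral operators on tori

We write abelian groups additively, so that words become integer linear forms. The idea is to replace $r$ independent variables by multiples $qv=(q_1v,\dots,q_rv)$ of one variable. This restricts the integral to a null set, and for each fixed $q$ some inputs may notice the restriction. We show that a suitable average over $q$ works for all inputs at once.

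### 3.1 Sampling along progressions

Let $\ell_0,\dots,\ell_k:\mathbb Z^r\to\mathbb Z$ be distinct linear forms, with $k\ge1$. For functions $f=(f_0,\dots,f_k)$ on a compact abelian group $A$, and $q\in\mathbb Z^r$, put
$$\Lambda(f)=\int_A\int_{A^r}\prod_jf_j(x+\ell_j(u))\,du\,dx,\qquad
\Lambda_q(f)=\int_A\int_A\prod_jf_j(x+\ell_j(q)v)\,dv\,dx .$$

**Proposition 3.1.** *For every $\epsilon>0$ there is a finitely supported probability measure $\beta$ on $\mathbb Z^r$ such that*
$$\sum_q\beta_q\,|\Lambda_q(f)-\Lambda(f)|\le\epsilon\qquad\text{whenever all }|f_j|\le1 .$$
*The same $\beta$ works for every torus $A$, and for $A=\mathbb Z/p$ for all large primes $p$.*

*Proof.* By multilinearity we may assume $0\le f_j\le1$. We first treat $\mathbb Z/p$.

*Step 1: compactness.* Let $\mathcal K\subset[-1,1]^{\mathbb Z^r}$ be the compact set of all limits of $(\Lambda_q(f)-\Lambda(f))_q$ along sequences with $p\to\infty$. Choose $q^1,q^2,\dots\in\mathbb Z^r$ such that every non-zero rational polynomial vanishes at only finitely many $q^i$. It suffices to prove
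$$c(q^i)\to0\qquad\text{for every }c\in\mathcal K.\tag{5}$$
Indeed, the functions $c\mapsto|c(q^i)|$ then tend weakly to zero in $C(\mathcal K)$, by dominated convergence. By Mazur's lemma a convex combination of them is less than $\epsilon$ on $\mathcal K$. By compactness the same bound holds for all large $p$.

Fix $c\in\mathcal K$, and realise it by an unbounded limit prime $p$ and limit functions $f_j$.

*Step 2: reduction to nilsequences.* For large $i$ the integers $\ell_j(q^i)$ are distinct. For such $q$, the generalised von Neumann inequality gives $|\Lambda_q(f)|\le\min_j\|f_j\|_{U^{k+1}}$ for functions bounded by one. Substituting $u+qv$ for $u$ gives the same bound for $\Lambda$. By Theorem 2.5 we may therefore replace each $f_j$ by a nilsequence $\psi_j$, with an error $O(\eta)$ that is uniform in $q$.

Put $t=r+1$ and $z=(x,u)\in[p]^t$. The residue of $x+\ell_j(u)$ is $x+\ell_j(u)-pm_j$, where the integers $m_j$ are constant as $z/p$ ranges over each of finitely many rational polytopes $D$. Hence $\prod_j\psi_j(x+\ell_j(u))$ is a finite sum of functions
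$$W(z)=1_D(z/p)\,F(\mathsf a(z)\Gamma).$$
We must show that the mean of $W$ over $z\equiv(x,q^iv)\pmod p$ tends to its mean over $[p]^t$.

*Step 3: the smooth and periodic parts.* Apply Theorem 2.7. Choose a subgroup $\Gamma'$ of finite index in $\mathsf U'\cap\Gamma$ that fixes the finitely many rational points $\gamma(z)\Gamma$.

Write $z\equiv Qz'\pmod p$ with $z'\in[p]^t$, and put $\vartheta=z'/p$. Then $z=Qz'-p\lfloor Q\vartheta\rfloor$. Thus $\vartheta$ determines both $z/p$ and $z\bmod Q$, and
$$W(z)=\tilde F\big(\vartheta,\mathsf a'(z)\Gamma'\big)+o(1).$$
Here $\tilde F$ is a standard bounded function on $\mathbb T^t\times\mathsf U'/\Gamma'$. It is uniformly Lipschitz in the second variable, and continuous for $\vartheta$ outside finitely many rational hyperplanes. We include among these the hyperplanes where $\lfloor Q\vartheta\rfloor$ jumps. Put $\bar F(\vartheta)=\int\tilde F(\vartheta,\cdot)$.

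Since $Q$ is invertible modulo $p$, we may sample $z'\equiv(x,qv)$ instead of $z\equiv(x,qv)$.

*Step 4: equidistribution for generic $q$.* Let ${}^*\mathbb R$ and ${}^*\mathbb Z$ denote the limit reals and limit integers. For $d\ge1$ consider the rational vector space
$$E_d={}^*\mathbb R\big/\big(\mathbb Q\cdot{}^*\mathbb Z+O(p^{-d})\big).$$
Let $\chi\ne0$ be a horizontal character of $\mathsf U'/\Gamma'$, and write $\chi\circ\mathsf a'=\sum\alpha_Iz^I$.

Some $\alpha_I$ with $I\ne0$ is non-zero in $E_{|I|}$. Otherwise a non-zero multiple of $\chi$, integral on $\mathsf U'\cap\Gamma$, would be $O(1/p)$-Lipschitz modulo one along $\mathsf a'$. This contradicts equidistribution on small subcubes. Let $d$ be the largest degree of such a coefficient, and consider the non-zero $E_d$-valued form
$$T_\chi(z)=\sum_{|I|=d}\alpha_Iz^I .$$
By maximality of $d$, this form is unchanged when $\mathsf a'$ is translated by an integer vector $z_0=O(p)$. Applying a suitable rational linear functional on $E_d$, we see that all $q$ with $T_\chi(1,q)=0$ are zeros of one non-zero rational polynomial. Hence $T_\chi(1,q^i)\ne0$ for large $i$.

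Fix $\delta>0$. Suppose that
$$(x,v)\longmapsto\mathsf a'\big(z_0+Q(x,qv)\big)\Gamma'\tag{6}$$
is not $\delta$-equidistributed on $[n]^2$, where $z_0=O(p)$ and $n$ is comparable to $p$. By Theorem 2.6, the form $T_\chi(Qx,Qqv)$ vanishes for some $\chi$ in a finite list independent of $q$, $z_0$ and $n$. So for all large $i$, every sequence (6) with $q=q^i$ is $\delta$-equidistributed.

*Step 5: conclusion.* Fix such an $i$. Divide the range of $(x,v)$ into squares whose side is a small standard multiple of $p$. As that multiple decreases, the proportion of squares on which $\vartheta$ meets an exceptional hyperplane tends to zero. On each remaining square $\vartheta$ is nearly constant, and $\mathsf a'(z)\Gamma'$ has the form (6). Thus the sampled mean of $W$ is within $O(\delta)$ of
$$\int_{\mathbb T^2}\bar F(x,q^iv)\,dx\,dv .$$
By Weyl's criterion this tends to $\int_{\mathbb T^t}\bar F$ as $i\to\infty$. The mean of $W$ over all of $[p]^t$ is also $\int\bar F$, by the same argument with small cubes, because $T_\chi(Qz')$ is a non-zero form. Letting $\delta\to0$ and then $\eta\to0$ proves (5).

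For a torus $A$, choose homomorphisms $\mathbb Z/p\to A$ whose images equidistribute as $p\to\infty$. The inequality passes to the limit for continuous $f_j$, and then to Borel $f_j$ by approximation in $L^1$. ∎

### 3.2 Universality of one integral

**Theorem 3.2.** *Let $G$ be a torus and $H$ trivial. Then $\mathcal P_k=\mathcal W_k$ for every $k$. Moreover, $\mathcal W_\infty$ is the closure of the set of single power layers.*

*Proof.* Let $\Phi$ be a word layer of order at most $k$, with forms $\ell_j$. We merge arguments whenever forms or exponents coincide. Then
$$[\Phi_qf](x)=\int_Gm\big(qv,f(x+\ell_0(q)v),\dots,f(x+\ell_k(q)v)\big)\,dv$$
is a power layer of order at most $k$. We claim that convex combinations of the $\Phi_q$ approximate $\Phi$ in $\|\cdot\|_R$.

A uniformly small change of $m$ changes $\Phi$ and all $\Phi_q$ uniformly little. We may therefore assume that each component of $m$ is a finite sum of terms
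$$\chi_1(u_1)\cdots\chi_r(u_r)\prod_jp_j(v_j),$$
with characters $\chi_i$ and polynomials $p_j$. Write $\chi_i(u_i)=\chi_i(x+u_i)\overline{\chi_i(x)}$, and pair the output with an arbitrary function $b(x)$ bounded by one. Each term of $\Phi$ becomes a form $\Lambda$ for the system consisting of the $\ell_j$ and the coordinates $u_i$. The corresponding term of $\Phi_q$ becomes $\Lambda_q$. Proposition 3.1 proves the claim, and hence that $\Phi\in\mathcal P_k$.

Word layers are uniformly continuous in $L^1$ on bounded sets, and the $\Phi_q$ are bounded there independently of $q$. We can thus replace the layers of a network one at a time, starting from the output. This gives $\mathcal W_k=\mathcal P_k$.

For the last assertion, approximate all messages in a network by polynomials in the feature variables. Expanding products of integrals as multiple integrals turns the network into one word layer. This is approximated by some $\sum_q\beta_q\Phi_q$, which is a single power layer. ∎

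## 4 Operators that depth cannot reach

### 4.1 Oscillating inputs

We test networks on the inputs $e^{i\lambda\phi}$, viewed as two scalar channels, as $\lambda\to\infty$. Functions on $X$ are also regarded as functions on $G$. Call a real function *non-singular* if preimages of null sets are null.

**Definition 4.1 (Free phase).** A non-singular Borel function $\phi:X\to\mathbb R$ is *free* for a word layer if, for every $l\in\mathbb Z^k\setminus\{0\}$ and almost every $g$, the function
$$u\longmapsto\sum_{j=1}^kl_j\,\phi(gw_j(u))\tag{7}$$
is non-singular.

**Lemma 4.2.** *For each network $N$ there is a continuous $2\pi$-periodic function $F_N$ such that, for every $\phi$ that is free for all layers of $N$,*
$$N(e^{i\lambda\phi})-F_N(\lambda\phi)\to0\quad\text{in }L^1_{\rm loc}.$$
*In particular, the mean of $N(e^{i\lambda\phi})$ over a compact set of positive measure has a limit independent of $\phi$.*

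*Proof.* Suppose that the inputs $f_\lambda$ of a layer are uniformly bounded and that $f_\lambda-F(\lambda\phi)\to0$ in $L^1_{\rm loc}$. Since $m$ is uniformly continuous on bounded sets, we may replace $f_\lambda$ by $F(\lambda\phi)$ in (4).

Approximate $m(u,F(\vartheta_0),\dots,F(\vartheta_k))$ uniformly by trigonometric polynomials in $\vartheta$ with coefficients in $C_c(G^r)$. By freeness and the Riemann–Lebesgue lemma, every term that depends on $\vartheta_1,\dots,\vartheta_k$ contributes $o(1)$ for almost every $g$. So the output has the same form as the input, with $F$ replaced by
$$F'(\vartheta_0)=\frac1{(2\pi)^k}\iint m\big(u,F(\vartheta_0),\dots,F(\vartheta_k)\big)\,d\vartheta_1\cdots d\vartheta_k\,du .$$
This does not involve $\phi$, and induction over the layers gives $F_N$. The means tend to the mean of $F_N$, since $\phi$ is non-singular. ∎

Suppose now that $\phi$ and $\phi'$ are both free for a class of layers. Suppose also that, on a fixed compact set of positive measure, an operator $\Phi$ satisfies
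$$\Phi(e^{i\lambda\phi})=1,\qquad\Phi(e^{i\lambda\phi'})\to0\ \text{ in }L^1.\tag{8}$$
By Lemma 4.2, every network from the class then has worst-case mean error at least $1/2$ on that set. In the messages below, a negative power of $z\in\mathbb C$ means the corresponding power of $\bar z$.

### 4.2 The hierarchy of power layers

**Theorem 4.3.** *If $\mathfrak h+[\mathfrak g,\mathfrak g]\ne\mathfrak g$, then for every $k\ge1$ some power layer with exponents $0,1,\dots,k+1$ does not belong to $\mathcal P_k$.*

*Proof.* Choose a non-zero covector on $\mathfrak g$ that vanishes on $\mathfrak h+[\mathfrak g,\mathfrak g]$. It defines a closed bi-invariant one-form $\theta$ on $G$, which descends to $X$. The pull-back of $\theta$ under multiplication is the sum of its pull-backs from the two factors.

Cover $X$, up to a null set, by disjoint open cells, one of which contains $eH$. Let $t$ be a primitive of $\theta$ on each cell, with $t(eH)=0$. Near almost every $(g,u)$ we have
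$$t(gu^{n_j})=a(g)+n_jb(u)+c_j,$$
where $a,b$ are local primitives of $\theta$ and the $c_j$ are constants.

We claim that $t^d$ is free for every power layer of order at most $d$. The $b$-derivative of (7) is a polynomial in $(a,b)$ with leading part
$$d\sum_{j\ge1}l_jn_j(a+n_jb)^{d-1}.$$
This is non-zero, because up to $d$ such powers are linearly independent by Vandermonde's determinant. So the $u$-differential of (7) is non-zero on an open set of full measure. Fubini's theorem proves the claim.

Let $\kappa$ be continuous, of integral one, invariant under conjugation by $H$, and supported close to $e$. Put
$$m(u,z_0,\dots,z_{k+1})=\kappa(u)\operatorname{Re}\prod_{j=0}^{k+1}z_j^{(-1)^j\binom{k+1}j}.$$
For $g,u$ near $e$ we have $t(gu^j)=t(g)+jt(u)$. The $(k+1)$-st difference of a polynomial of degree $k$ vanishes, so $\Phi(e^{i\lambda t^k})=1$ near $e$. On the other hand $t^{k+1}$ is free for $\Phi$, and the formula for $F'$ gives $\Phi(e^{i\lambda t^{k+1}})\to0$. Both phases are free for all power layers of order at most $k$, so (8) applies. ∎

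### 4.3 Non-abelian compact groups

**Theorem 4.4.** *Let $G$ be compact and non-abelian, acting effectively on $X$, and let $k\ge1$. There is a word layer with two integrals that lies outside the closure of all networks built from word layers of order at most $k$ and power layers of arbitrary order.*

*Proof.* Realise $X$ as the orbit of a vector $x_0$ in an orthogonal representation $V$ of $G$. For $d\ge1$ let $\tau_d$ be the representation on $(\mathbb R\oplus V)^{\otimes d}$, and put
$$v=(1,x_0)^{\otimes d},\qquad\phi_d(g)=\langle\tau_d(g)v,v\rangle=(1+\langle gx_0,x_0\rangle)^d .$$
This function is analytic and non-constant, hence non-singular.

Suppose that $\phi_d$ is not free for some layer. By analyticity, (7) is then independent of $u$ for all $g$ and some $l\neq0$. Compare with $u=(e,\dots,e)$ and put $l_0=-\sum_{j\ge1}l_j$. The vector $\sum_{j\ge0}l_j\tau_d(w_j(u))v$ is orthogonal to the orbit of $v$ and lies in its span. Hence
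$$\sum_{j\ge0}l_j\,\big(1,w_j(u)x_0\big)^{\otimes d}=0\qquad\text{for all }u.\tag{9}$$

For a power layer, (9) gives $\sum_jl_je^{sn_jY}x_0=0$ for all $s\in\mathbb R$ and $Y\in\mathfrak g$. Choose $Y$ with $Yx_0\ne0$. Projecting onto a suitable eigenspace gives $\sum_jl_je^{isn_j\alpha}=0$ for all $s$ and some $\alpha\ne0$, so $l=0$. Thus $\phi_d$ is free for every power layer.

For a general layer, we first show that $w(u)x_0\not\equiv x_0$ for each word $w\ne1$. The values of $w$ form a conjugation-invariant set. If they all fixed $x_0$, they would act trivially on $X$, and $w$ would be a law of $G$. But $G$ contains $SU(2)$ or $SO(3)$, hence free subgroups of every finite rank.

By analyticity the points $w_j(u)x_0$ are therefore distinct for generic $u$. The tensors $(1,x)^{\otimes d}$ at up to $d+1$ distinct points are linearly independent, by polynomial interpolation. So (9) is impossible for layers of order at most $d$, and $\phi_d$ is free for all of them.

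Now take $M>(\dim\tau_k)^2$ and $y_i=u_1^iu_2$. The words $w_s=y_{s(1)}\cdots y_{s(M)}$, for $s\in S_M$, are distinct and non-trivial. An alternating $M$-linear map on a space of dimension less than $M$ vanishes, so
$$\sum_s\operatorname{sgn}(s)\,\tau_k(w_s(u))=0 .$$
Consequently the layer
$$[\Phi f](g)=\operatorname{Re}\int_{G^2}\prod_{s\in S_M}f(gw_s(u))^{\operatorname{sgn}(s)}\,du$$
maps $e^{i\lambda\phi_k}$ to $1$. For $d\ge\max(k,M!)$, the phase $\phi_d$ is free for $\Phi$, so $\Phi(e^{i\lambda\phi_d})\to0$. Both phases are free for the stated class of layers, and (8) applies. ∎

**Corollary 4.5.** *If $G$ is compact and acts effectively, then $\mathcal W_k\ne\mathcal W_\infty$ for every $k$.*

*Proof.* For non-abelian $G$ use Theorem 4.4. Otherwise $G$ is a torus and $H$ is trivial, and Theorems 3.2 and 4.3 apply. ∎

## 5 Reducing power layers to convolutions

Section 4 used special inputs. To prove that powers give no gain we must control all inputs.

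### 5.1 Absence of resonances

**Definition 5.1.** Let $\pi_0,\dots,\pi_k:\Omega\to X$ be smooth maps, $k\ge1$, such that $(\pi_i,\pi_j)$ is a submersion whenever $i\ne j$. They are *non-resonant* if the following holds for all Borel one-forms $\xi_j$ on $X$: at almost every $y\in\Omega$ where $\sum_j\pi_j^*\xi_j$ vanishes, every $\xi_j(\pi_j(y))$ vanishes.

For $k=1$ this condition is automatic. The following tool is proved in Appendix A.

**Proposition 5.2.** *Let the $\pi_j$ be non-resonant. If $f_j^\nu\to f_j$ weak-$*$ in $L^\infty(X)$ for each $j$, then $\prod_jf_j^\nu\circ\pi_j\to\prod_jf_j\circ\pi_j$ weak-$*$ in $L^\infty(\Omega)$.*

We apply it to $\pi_j(g,u)=gu^{n_j}H$. For $i\ne j$, the analytic map $u\mapsto u^{n_j-n_i}$ is a local diffeomorphism at $e$, and hence almost everywhere. So all pairs $(\pi_i,\pi_j)$ are submersions on an open set $\Omega\subset G\times G$ of full measure.

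**Lemma 5.3.** *If $\mathfrak h+[\mathfrak g,\mathfrak g]=\mathfrak g$, these maps are non-resonant.*

*Proof.* Let $E\subset\Omega$ be the set where $\sum\pi_j^*\xi_j=0$. For $y\in G$ define $\nu_j(y)\in\mathfrak g^*$ by evaluating $\xi_j$ on the velocity of $s\mapsto ye^{sZ}H$ at $s=0$. This covector vanishes on $\mathfrak h$. Put $y_j=gu^{n_j}$.

The variations $(ge^{sZ},e^{-sZ}ue^{sZ})$ and $(e^{sZ}g,u)$ translate all the $y_j$ on the right and on the left, respectively. Hence, on $E$,
$$\sum_j\nu_j(y_j)=0,\qquad\sum_j\nu_j(y_j)\circ\operatorname{Ad}_{y_j}^{-1}=0.\tag{10}$$

*Step 1: commuting directions.* Let $Y:G\to\mathfrak g$ be analytic with $\operatorname{Ad}_uY(u)=Y(u)$. The map
$$T_{a,b}(g,u)=(ge^{aY(u)},ue^{bY(u)})$$
moves $y_j$ to $y_je^{(a+n_jb)Y(u)}$. It tends to the identity in $C^1_{\rm loc}$ as $(a,b)\to0$, so $1_E\circ T_{a,b}\to1_E$ in $L^1_{\rm loc}$. Fix a large integer $M$. For almost every $(g,u)\in E$ there are then arbitrarily small $s>0$ such that $T_{sa,sb}(g,u)\in E$ for all integers $|a|,|b|\le M$.

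Fix such a point and an index $j$. Write $Y=Y(u)$ and $D=\prod_{i<i'}|n_i-n_{i'}|$. For $i\ne j$, shifting $(a,b)$ by $\frac D{n_j-n_i}(-n_i,1)$ leaves $a+n_ib$ fixed and increases $a+n_jb$ by $D$. Taking these $k$ differences in (10) removes every term except the $j$-th.

Put $\alpha(n)=\nu_j(y_je^{sDnY})$. Let $S$ be the shift in $n$, and let $U$ act on covectors by composition with $e^{-sD\operatorname{ad}Y}$. For $M$ large, the two equations in (10) give
$$(S-1)^k\alpha(n)=0,\qquad(SU-1)^k\alpha(n)=0,\qquad0\le n\le k.$$
The operators commute, and $U-1=(SU-1)-U(S-1)$. The binomial theorem gives $(U-1)^{2k}\alpha(0)=0$. For small $s$, the map $e^{-sD\operatorname{ad}Y}-1$ is $\operatorname{ad}Y$ times a commuting invertible map. Therefore
$$\nu_j(y_j)\circ(\operatorname{ad}Y(u))^{2k}=0\qquad\text{almost everywhere on }E.\tag{11}$$

*Step 2: all directions.* Choose an inner product on $\mathfrak g$ and put $B_u=(\operatorname{Ad}_u-1)^{\mathsf T}(\operatorname{Ad}_u-1)$. Let $d$ be the least nullity of $B_u$, and write $\det(t-B_u)=t^d\chi_u(t)$. The matrix $\chi_u(B_u)$ is analytic in $u$. It equals $\chi_u(0)$ times the orthogonal projection onto $\ker(\operatorname{Ad}_u-1)$, and $\chi_u(0)\ne0$ on a dense open set.

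Apply (11) to $Y(u)=\chi_u(B_u)Z$, for $Z$ in a countable dense subset of $\mathfrak g$. Use Fubini's theorem in the coordinates $(y_j,u)$. At almost every point of $E$, the fixed covector $\nu=\nu_j(y_j)$ satisfies (11) for a set of $u$ of positive measure. By analyticity and continuity it does so for all $u$ and $Z$. Taking $u=e^Z$ for generic small $Z$ gives
$$\nu\circ(\operatorname{ad}Z)^{2k}=0,$$
and this polynomial identity extends to all $Z\in\mathfrak g$.

The images of the maps $(\operatorname{ad}Z)^{2k}$ span an $\operatorname{Ad}$-invariant subspace, hence an ideal $\mathfrak i$. By Engel's theorem $\mathfrak g/\mathfrak i$ is nilpotent. A subalgebra that surjects onto the abelianisation of a nilpotent Lie algebra is the whole algebra. The hypothesis thus gives $\mathfrak g=\mathfrak h+\mathfrak i$, and $\nu=0$. ∎

### 5.2 Constructing convolution blocks

A *raw block* is an expression
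$$[N_0f](g)=\psi_0\Big(f(g),\ \Big(\int_G\kappa_i(y)\,p_i(f(gy))\,dy\Big)_{i=1}^s\Big),$$
with $\psi_0$ and $p_i$ continuous and $\kappa_i\in L^1(G)$. No steerability is required.

**Lemma 5.4.** *The average $g\mapsto\int_H\sigma(h)[N_0f](gh)\,dh$ of a raw block is a limit of convolution blocks, uniformly in $g$ and in $\|f\|_\infty\le R$.*

*Proof.* By approximation, assume that the $p_i$ are polynomials of degree at most $d$. By the Peter–Weyl theorem, assume that the $\kappa_i$ lie in a finite-dimensional subspace $\mathcal F\subset C_c(G)$ invariant under left translation by $H$. Put $P(v)=(1,v)^{\otimes d}$.

The integrals $\int\kappa(y)P(f(gy))\,dy$, for $\kappa\in\mathcal F$, together form a feature map whose type is a multiple of $\mathcal F^*$. This feature map is a convolution of $P\circ f$. Averaging its kernel on the right over $H$ makes the kernel steerable without changing the operator (Nyholm et al., 2025, §3.2). Now $N_0f$ is a pointwise function of two feature maps, and averaging over $H$ makes that function equivariant. ∎

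**Lemma 5.5.** *The class $\mathcal C$ is closed under concatenation and composition.*

*Proof.* A concatenation of blocks is a block. Consider a composition $N_2N_1$ of blocks. Approximate the pointwise map between their convolutions by a polynomial. The output of the first convolution at $gy$ is equicontinuous in $y$, uniformly in $g$ and in bounded $f$. We may freeze it on the cells of a fine finite partition of the support of the second kernel. Thus $N_2N_1$ is a uniform limit of raw blocks. It equals its own $H$-average, so it lies in $\mathcal C$ by Lemma 5.4.

Now let $\Phi,\Psi\in\mathcal C$, and suppose $\|\Phi f\|_\infty\le R'$ whenever $\|f\|_\infty\le R$. Choose $N_2$ close to $\Psi$ in $\|\cdot\|_{R'}$. Then choose $N_1$ close to $\Phi$, and retract its output radially onto the ball of radius $R'$. Since $N_2$ is uniformly continuous in $L^1_{\rm loc}$ on that ball, $N_2N_1$ is close to $\Psi\Phi$. ∎

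**Theorem 5.6.** *We always have $\mathcal P_1=\mathcal C$. If $\mathfrak h+[\mathfrak g,\mathfrak g]=\mathfrak g$, then $\mathcal P_\infty=\mathcal C$.*

*Proof.* Clearly $\mathcal C\subset\mathcal P_1$. By Lemmas 5.3 and 5.5, it suffices to show that a power layer $\Phi$ with non-resonant maps $\pi_j$ belongs to $\mathcal C$.

Fix $R$. Approximate $m$ uniformly by a finite sum of terms $a(u)\prod_jp_j(v_j)\,\mathbf e$, with $a\in C_c(G)$, polynomials $p_j$ and $\mathbf e\in V_\sigma$. Each $F_j=p_j\circ f$ is a linear component of a bounded feature map $P\circ f$.

Let $\eta_\delta\in C_c(G)$ be an approximate identity invariant under conjugation by $H$, and put $F^\delta(g)=\int\eta_\delta(y)F(gy)\,dy$. This smoothing preserves types. We claim that
$$\int_K\int_Ga(u)\,\langle b(g),\mathbf e\rangle\,F_0(g)\Big[\prod_{j\ge1}F_j(gu^{n_j})-\prod_{j\ge1}F_j^\delta(gu^{n_j})\Big]du\,dg\longrightarrow0\tag{12}$$
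as $\delta\to0$, uniformly over $\|f\|_\infty\le R$ and over $b\in\mathcal I_\sigma$ with $|b|\le1$.

Take any sequences of such $f$ and $b$, with $\delta\to0$. Discard a set of small measure and use a partition of unity on $\Omega$. In local sections of $G\to X$, each factor becomes a finite sum of fixed continuous functions times bounded functions of $\pi_j(g,u)$. Along a subsequence the latter converge weak-$*$. Moving the smoothing onto a test function shows that $F_j-F_j^\delta\to0$ weak-$*$. By Proposition 5.2 the two products in (12) give the same limit, which proves the claim.

Fix a small $\delta$. The functions $y\mapsto F_j^\delta(gy)$ are equicontinuous, so the smoothed integral over $u$ is uniformly approximated by a finite sum. That sum is a raw block $N_0$, and $\int_K\langle b,\Phi f-N_0f\rangle$ is uniformly small.

Since $KH=K$ and $b\in\mathcal I_\sigma$, averaging $N_0$ over $H$ does not change this pairing. Lemma 5.4 gives a convolution block $N$ with the same property. Finally take $b=(\Phi f-Nf)/|\Phi f-Nf|$, with $b=0$ where the denominator vanishes. This shows that $\|\Phi-N\|_R$ is small. ∎

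## 6 Consequences for known equivariant architectures

### 6.1 Convolution and attention

With continuous kernels and compact windows, $G$-CNN layers and implicit steerable kernel layers are power layers of order one.

The same holds for the numerator and denominator of softmax attention with a continuous $H$-invariant score, as in the LieTransformer (Hutchinson et al., 2021). This includes relative biases and rotary embeddings. On bounded inputs the denominator is bounded away from zero, so the quotient is computed by a continuous pointwise map.

By Theorem 5.6, networks of any depth made from these layers lie in $\mathcal C$. They may differ greatly in efficiency, but each is a limit of single convolution blocks.

### 6.2 Adding higher-order terms

The criterion $\mathfrak h+[\mathfrak g,\mathfrak g]=\mathfrak g$ is easy to evaluate.

| Space | Group | Effect of adding powers |
|---|---|---|
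| $\mathbb R^n$, $\mathbb T^n$ | translations | strict gain at every order |
| planar positions and orientations | $SE(2)$ | strict gain at every order |
| $\mathbb R^n$, $n\ge2$ | $SE(n)$ | none |
| $S^n$, $n\ge2$ | $SO(n+1)$ | none |
| hyperbolic $n$-space, $n\ge2$ | $SO_0(n,1)$ | none |
| any $G/H$ with $H$ compact | $SO(3)$, $SE(3)$ | none |

In particular, on planar images the term $f(gu^2)$ enlarges the closure of translation-equivariant attention networks. It leaves the closure of $SE(2)$-equivariant ones unchanged.

On tori, Theorem 3.2 says that only the number of interacting points matters. For example, the layer (2) is a limit of averages of four-point power layers with exponents $0,q_1,q_2,q_1+q_2$.

## 7 Conclusions and future work

For deep networks compared uniformly over bounded inputs, the gain expected by Nyholm et al. occurs exactly when $\mathfrak h+[\mathfrak g,\mathfrak g]\ne\mathfrak g$. Among compact groups acting effectively, a single integral with a continuous integrand reading finitely many powers captures all word networks exactly for tori.

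The approximation theorems are qualitative. Their proofs use compactness and give no bounds on the number of channels or the size of the exponents. Two structural questions also remain open. We do not know whether two integrals always suffice on a non-abelian compact group. We have also not decided whether $\mathcal P_\infty=\mathcal W_\infty$ for non-compact groups such as $\mathbb R^n$.

## References

- A. Bhangale, P. Harsha, S. Roy (2022). Mixing of 3-term progressions in quasirandom groups. *ITCS*. arXiv:2109.12627.
- M. Christ (2022). On implicitly oscillatory quadrilinear integrals. arXiv:2204.03780.
- T. Cohen, M. Geiger, M. Weiler (2019). A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*.
- A. Dhor, R. Mondal, P.-Y. Chen (2026). ITNet: a learnable integral transform that subsumes convolution, attention, and recurrence. arXiv:2606.19538.
- N. Frantzikinakis (2004). The structure of strongly stationary systems. *J. Anal. Math.* 93.
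- P. Gérard (1991). Mesures semi-classiques et ondes de Bloch. *Séminaire EDP, École Polytechnique*.
- W. T. Gowers (2001). A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* 11.
- B. Green, T. Tao (2010). An arithmetic regularity lemma, an associated counting lemma, and applications. In *An Irregular Mind*.
- B. Green, T. Tao (2012). The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.* 175; erratum, 179 (2014).
- B. Green, T. Tao, T. Ziegler (2012). An inverse theorem for the Gowers $U^{s+1}[N]$-norm. *Ann. of Math.* 176.
- M. Hutchinson et al. (2021). LieTransformer: equivariant self-attention for Lie groups. *ICML*.
- J.-L. Joly, G. Métivier, J. Rauch (1995). Trilinear compensated compactness and nonlinear geometric optics. *Ann. of Math.* 142.
- W. Kumagai, A. Sannai (2020). Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882.
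- E. Nyholm, O. Carlsson, M. Weiler, D. Persson (2025). Equivariant non-linear maps for neural networks on homogeneous spaces. arXiv:2504.20974.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters (2025). On universality of deep equivariant networks. arXiv:2510.15814.
- S. Peluse (2018). Mixing for three-term progressions in finite simple groups. *Math. Proc. Cambridge Philos. Soc.* 165.
- C. Sanford, D. Hsu, M. Telgarsky (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- T. Tao (2013). Mixing for progressions in non-abelian groups. *Forum Math. Sigma* 1.
- D. Yarotsky (2022). Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55.

## Appendix A. Weak continuity of products

We prove Proposition 5.2 by induction on the number of factors. Non-resonance passes to subfamilies. For one or two factors the claim holds because submersions push integrable densities to integrable densities, and tensor products of weak-$*$ convergent sequences converge weak-$*$.

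The statement is local, so let $\Omega\subset\mathbb R^d$ and $X=\mathbb R^n$. Put $L_j=D\pi_j$. Fix $a\in C_c^\infty(\Omega)$ and set
$$I(f)=\int a\prod_{j=0}^kf_j\circ\pi_j .$$
We must show that $I(f^\nu)\to I(f)$.

### A.1 A single scale

**Lemma A.1.** *Let $\lambda=\lambda_\nu\to\infty$. Let $F_j=F_j^\nu$ be uniformly bounded, with Fourier support in $\{|\xi|\le2\lambda\}$. Suppose that the Fourier support of one of them avoids $\{|\xi|<\lambda/2\}$. Then $I(F^\nu)\to0$.*

*Proof.* Let the distinguished function be $F_0$. We pass to subsequences freely. By Bernstein's inequality, the correlations
$$R_j^\nu(x,h)=F_j(x+h/\lambda)\overline{F_j(x)}$$
are uniformly Lipschitz in $h$. We may assume that for every $h$ they converge weak-$*$ in $x$ to a function $R_j(x,h)$ that is Lipschitz in $h$.

Translations by $O(1/\lambda)$ do not affect weak-$*$ limits. So $\sum c_i\bar c_{i'}R_j(x,h_i-h_{i'})$ is the limit of $|\sum c_iF_j(x+h_i/\lambda)|^2$, and $R_j(x,\cdot)$ is positive definite for almost every $x$. Bochner's theorem gives measurable families of finite measures with
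$$R_j(x,h)=\int e^{i\xi\cdot h}\,d\mu_{j,x}(\xi).$$
Integrating $R_0^\nu$ in $h$ against Schwartz functions with Fourier support in $\{|\xi|<1/2\}$ gives zero. Hence $\mu_{0,x}(\{0\})=0$ almost everywhere.

Apply the same construction on $\Omega$ to the pair
$$A=\overline{F_0\circ\pi_0},\qquad B=\prod_{j\ge1}F_j\circ\pi_j .$$
For almost every $y$ it gives a positive semidefinite $2\times2$ matrix of measures. Let $\alpha_y$ and $\beta_y$ be the diagonal entries, and $\gamma_y$ the entry belonging to $B\bar A$. Then
$$I(F^\nu)\to\int a(y)\,\gamma_y(\mathbb R^d)\,dy,\qquad|\gamma_y(S)|^2\le\alpha_y(S)\,\beta_y(S)$$
for all Borel sets $S$. It suffices to prove that $\alpha_y$ and $\beta_y$ are mutually singular.

By Taylor's formula,
$$B(y+w/\lambda)\overline{B(y)}=\prod_{j\ge1}R_j^\nu\big(\pi_j(y),L_j(y)w\big)+O(1/\lambda).$$
The uniform Lipschitz bound lets us freeze $L_j(y)w$ on small cells. The induction hypothesis then shows that the weak-$*$ limit is $\prod_{j\ge1}R_j(\pi_j(y),L_j(y)w)$. Therefore $\beta_y$ is the image of $\bigotimes_{j\ge1}\mu_{j,\pi_j(y)}$ under
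$$(\xi_1,\dots,\xi_k)\longmapsto\sum_{j\ge1}L_j^{\mathsf T}\xi_j.\tag{13}$$
Likewise $\alpha_y$ is the image of $\mu_{0,\pi_0(y)}$ under $-L_0^{\mathsf T}$.

Since $(\pi_0,\pi_j)$ is a submersion, at most one value of $\xi_j$ places (13) in $\operatorname{im}L_0^{\mathsf T}$ when the other variables are fixed. By Fubini's theorem, the restriction of $\beta_y$ to $\operatorname{im}L_0^{\mathsf T}$ is carried by the countably many sums (13) in which every $\xi_j$ is an atom.

If $\alpha_y$ charged one of these points, there would be atoms $\xi_0\ne0,\xi_1,\dots,\xi_k$ with $\sum_jL_j^{\mathsf T}\xi_j=0$. By the Lusin–Novikov theorem, the atoms of $\mu_{j,x}$ are enumerated by countably many Borel functions of $x$. Non-resonance thus excludes such a relation for almost every $y$. ∎

### A.2 Summing over scales

We may assume that all $f_j$ are bounded by one and supported in a fixed compact set. Let $S_l$ be the Fourier multiplier $\varphi(2^{-l}\xi)$, where $\varphi$ is smooth, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put
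$$D_l(f)=I(S_lf)-I(S_{l-1}f).$$
This is a sum of $k+1$ terms, each containing one factor $(S_l-S_{l-1})f_i$. By Lemma A.1, $\epsilon_l=\sup_f|D_l(f)|\to0$.

Fix a large integer $J$. Call the distinguished factor *high*, and split each other factor into its low part $S_{l-J}f_j$ and a high remainder. All parts are uniformly bounded. High factors have $L^2$ norm $O(b_l)$, where
$$b_l^2=\sum_j\int_{2^{l-J}\le|\xi|\le2^{l+1}}|\hat f_j|^2,\qquad\sum_lb_l^2=O(1).$$

A term with at least three high factors is $O(b_l^3)$. To see this, apply Cauchy–Schwarz to one high factor and the product of two others, and use that pairs of maps are submersions.

In a term with at most two high factors, use Fourier inversion. For large $J$, the submersion condition shows that the phase $\sum_j\xi_j\cdot\pi_j$ has gradient at least $c2^l$ on $\operatorname{supp}a$. All its derivatives are $O(2^l)$, and each Fourier transform has $L^1$ norm $O(2^{ln})$. Repeated integration by parts bounds the term by $O(2^{-l})$.

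Hence $|D_l(f)|\le C(b_l^3+2^{-l})$. Combining this with $|D_l(f)|\le\epsilon_l$ gives
$$|I(f)-I(S_Lf)|\le C\sum_{l>L}\epsilon_l^{1/3}\big(b_l^2+2^{-2l/3}\big)\le C'\sup_{l>L}\epsilon_l^{1/3}.$$
The right side tends to zero uniformly in $f$. For fixed $L$, weak-$*$ convergence implies that $S_Lf_j^\nu\to S_Lf_j$ boundedly and pointwise. Therefore $I(f^\nu)\to I(f)$, which proves Proposition 5.2. ∎
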